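# On the functions and polytopes for which the affine pieces of the convex envelope are spanned by vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over a convex polygon, every two-dimensional affine piece of the convex envelope of $xy$ or of $y/x$ is the convex hull of some vertices of the polygon. In this paper we determine how far this *vertex property* extends. Let $f$ be a $\mathcal C^2$ function of $n\ge2$ variables over an open convex set, neither convex nor concave. We prove that $f$ has the property over all polytopes if and only if $n=2$ and its graph lies on a quadric. It has the property over all simplices if and only if its graph lies on a quadric and either $n\le3$ or its Hessian has exactly one positive eigenvalue. We also prove that every polytope of dimension at least three, other than a simplex, violates the property for some quadratic function with exactly one positive eigenvalue.

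KEYWORDS: Global Optimization, Convex Envelope, Quadrics, Copositive Matrices.

## 1 Introduction

For a continuous function $f$ and a polytope $P\subset\mathbb R^n$, the convex envelope $conv_{f,P}$ is the largest convex function below $f$ over $P$. By Carathéodory's theorem,

$$conv_{f,P}(x)=\min\Big\{\sum_{i=0}^n\lambda_if(x_i)\ :\ \sum_{i=0}^n\lambda_ix_i=x,\ \sum_{i=0}^n\lambda_i=1,\ \lambda\ge0,\ x_i\in P\Big\}.\tag{1}$$

Much of the work in computing an envelope lies in deciding where the points $x_i$ can be. The case where the vertices of $P$ always suffice is studied in [15, 16]. Other results concern the bilinear function over boxes and triangles [8, 14], $(n-1)$-convex functions [7], bivariate functions over polygons [9, 11, 12], and some quadratic functions over the unit simplex [10].

Our starting point is a result of Locatelli [9, Observation 4.2]. The envelope of $xy$ over a polygon need not be polyhedral, but its affine pieces are always spanned by vertices of the polygon. As a consequence, the KKT procedure of [9] only has to solve linear systems in order to find these pieces. Appendix A of [9] gives a sufficient condition for the same conclusion and a separate proof for $y/x$. More recently, Göß, Krause, Kuchlbauer and Kuen [3] explained the bilinear case through the two branches of a hyperbola, and showed that the conclusion fails over nonconvex polygons.

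In this paper we ask the converse question. Which functions have this property, over which polytopes, and in which dimensions? We are not aware of earlier necessary conditions. It turns out that, among $\mathcal C^2$ functions which are neither convex nor concave, the property characterizes quadrics in the plane. In higher dimension none of these functions has it over all polytopes, but an explicit family of quadrics keeps it over all simplices.

The paper is organized as follows. In Section 2 we state the results and introduce the notation. In Section 3 we prove the positive results. In Section 4 we show that the graph has to lie on a quadric, and in Section 5 that the remaining restrictions are necessary. In Section 6 we fix the polytope and let the function vary.

## 2 Definitions and main results

Throughout the paper $n\ge2$, and $U\subseteq\mathbb R^n$ is nonempty, open and convex. The polytopes over which we test the property are convex and $n$-dimensional. We denote by $V(P)$ the vertex set of $P$ and by $chull$ the convex hull.

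Let $\ell$ be an affine underestimator of $f$ over $P$. We set

$$g=f-\ell,\qquad Z=\{x\in P:\ g(x)=0\},\qquad \Gamma=chull(Z),$$

and call the points of $Z$ *contact points*. In view of (1), $\Gamma$ is the set where $conv_{f,P}=\ell$. We call $\Gamma$ an *affine piece* if $\dim\Gamma=n$.

**Definition 2.1** *The function $f$ has the* vertex property *over $P$ if every extreme point of every affine piece belongs to $V(P)$.*

Over a simplex, this means that the envelope is either affine or not affine on any open set.

Concave and convex functions are easily dealt with. A concave function has the property over every polytope, since each contact point is a convex combination of contact vertices. A convex function has it over every polytope if it is affine, or if it is not affine on any open set. Any other convex function coincides with some $\ell$ on a proper convex subset of $U$ with nonempty interior. It then fails over a simplex with one vertex in the interior of this subset and one outside the subset.

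**Definition 2.2** *A function $f\in\mathcal C^2(U)$ is a* saddle quadric *if its Hessian is indefinite at some point, and $R(x,f(x))=0$ over $U$ for some nonzero polynomial $R(x,\zeta)$ of degree at most two.*

Examples are the indefinite quadratic functions and, over suitable domains,

$$\frac yx,\qquad \frac{xy}{1+x+y},\qquad \sqrt{1+xy},\qquad \frac{x_1x_2}{x_3}.$$

By Observation 2.1 below, the Hessian of a saddle quadric has the same inertia at all points.

**Theorem 2.1** *Let $f\in\mathcal C^2(U)$ be neither convex nor concave.*

*(a) $f$ has the vertex property over all polytopes in $U$ if and only if $n=2$ and $f$ is a saddle quadric.*

*(b) $f$ has the vertex property over all simplices in $U$ if and only if $f$ is a saddle quadric and either $n\le3$ or its Hessian has exactly one positive eigenvalue.*

**Theorem 2.2** *Let $n\ge3$ and let $P$ be a polytope which is not a simplex. Then the vertex property over $P$ fails for some quadratic function whose Hessian has one positive and $n-1$ negative eigenvalues.*

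The two theorems, together with the remarks on convex and concave functions, give the following.

**Corollary 2.1** *All quadratic functions have the vertex property over $P$ if and only if $P$ is a polygon or a tetrahedron. All quadratic functions with at most one positive eigenvalue have it if and only if $P$ is a polygon or a simplex.*

Given a polynomial $R$ of degree at most two, let $B$ be the symmetric bilinear form on $\mathbb R^{n+2}$ such that $R(x,\zeta)=B((1,x,\zeta),(1,x,\zeta))$. Let

$$e=(0,0,1),\qquad \varphi(x)=(1,x,f(x)),\qquad \beta(x)=-B(\varphi(x),e).$$

Note that $-2\beta(x)$ is the derivative of $R$ with respect to $\zeta$ at $(x,f(x))$.

**Observation 2.1** *Let $f\in\mathcal C^2(U)$, and let $W\subseteq U$ be an open connected set containing a point with indefinite Hessian. Assume that $R\not\equiv0$ and $R(x,f(x))=0$ over $W$. Let $\overline W$ be the closure of $W$ in $U$. Then, possibly after changing the sign of $R$, we have $\beta>0$ over $\overline W$. Moreover, for each affine subspace $S$, the Hessian of the restriction of $f$ to $S$ has the same inertia at all points of $S\cap\overline W$.*

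*Proof.* Differentiating $B(\varphi,\varphi)=0$ twice along a direction $d$, we obtain

$$B(\varphi,\varphi)=0,\qquad B(\varphi,D\varphi\,d)=0,\qquad B(D\varphi\,d,D\varphi\,d)=\beta\,d^T\nabla^2f\,d.\tag{2}$$

These identities extend to $\overline W$ by continuity.

If $\beta(x)=0$, then $B$ vanishes on the hyperplane spanned by $\varphi(x)$ and the range of $D\varphi(x)$, so that its rank is at most two. The graph over $W$ then lies in the union of two hyperplanes. This is not possible near a point with indefinite Hessian. Thus $\beta\ne0$ over the connected set $\overline W$, and we may take $\beta>0$.

Let $E$ be the span of $e$ and of the vectors $(1,y,0)$, $y\in S$. For $x\in S\cap\overline W$, the form $B$ has one positive and one negative eigenvalue on the span of $\varphi(x)$ and $e$. The $B$-orthogonal complement of this plane in $E$ consists of the vectors $D\varphi(x)d$, with $d$ parallel to $S$, each corrected by a multiple of $\varphi(x)$. By (2), the quadratic form on this complement is $\beta(x)\,d^T\nabla^2f(x)d$. Since $E$ does not depend on $x$, the result follows. □

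In particular, along a line the second derivative of a saddle quadric is everywhere positive, everywhere negative, or identically zero.

## 3 Cases in which the vertex property holds

In this section $f$ is a saddle quadric with $\beta>0$, and $\ell$ is an affine underestimator of $f$ over $P$. We define

$$A(x,y)=B\big((1,x,\ell(x)),(1,y,\ell(y))\big),$$

which is symmetric, and affine in each argument.

**Observation 3.1** *If $z\in Z$, then $A(z,z)=0$ and $A(z,y)\ge0$ for all $y\in P$. If, moreover, $z$ is an extreme point of $\Gamma$ and lies in the relative interior of a face $F$ of $P$, then for all $y\in F\setminus\{z\}$*

$$y\notin Z,\qquad A(z,y)=0,\qquad A(y,y)=\beta(z)\,(y-z)^T\nabla^2f(z)(y-z)>0.$$

*Proof.* For $z\in Z$ we have

$$(1,y,\ell(y))=\varphi(z)+D\varphi(z)(y-z)-[\nabla g(z)^T(y-z)]\,e.\tag{3}$$

Hence $A(z,y)=\beta(z)\nabla g(z)^T(y-z)$. This is nonnegative for $y\in P$ and zero for $y\in F$, because $z$ minimizes $g$ over $P$. The formula for $A(y,y)$ follows from (2) and (3).

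Along the line through $z$ and $y\in F\setminus\{z\}$, the function $g$ has a local minimum at $z$. If its second derivative at $z$ were zero, $g$ would vanish along the line and $z$ would not be extreme. Thus the second derivative is positive along the whole line, and $g(y)>0$. □

### 3.1 Polygons

**Observation 3.2** *Let $z,z',z''$ be distinct extreme points of $\Gamma$, and let $S$ be the plane through them. Then they are vertices of $P\cap S$. In particular, for $n=2$ a saddle quadric has the vertex property over every polygon in $U$.*

*Proof.* Assume that $z$ lies in the relative interior of a segment contained in $P\cap S$. This segment lies in the smallest face $F$ of $P$ containing $z$. Take $y\ne z$ on the segment, and write it as an affine combination $y=\lambda_0z+\lambda_1z'+\lambda_2z''$. By Observation 3.1,

$$0=A(z,y)=\lambda_1A(z,z')+\lambda_2A(z,z''),$$

so that

$$0<A(y,y)=2\lambda_1\lambda_2A(z',z'').$$

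Since $A(z',z'')\ge0$, we get $\lambda_1\lambda_2>0$.

Now let $t$ be an affine function which vanishes on $F$ and is positive on $P\setminus F$. We have $z',z''\notin F$ and $0=t(y)=\lambda_1t(z')+\lambda_2t(z'')$. Hence $\lambda_1\lambda_2\le0$, which is a contradiction. □

### 3.2 Simplices

Let $P$ be a simplex with vertices $v_i$. We say that an edge is *marked* if its relative interior contains an extreme point of $\Gamma$. By Observation 3.1, this is the only contact point on the closed edge. The use of supports below, and the scaling by square roots of diagonal entries, come from the study of zeros of copositive matrices (see [6]).

**Observation 3.3** *Let $\mathcal E$ be a nonempty set of marked edges forming a bipartite graph. Then some hyperplane contains the contact points on these edges, together with all vertices of $P$ which are not endpoints of edges in $\mathcal E$.*

*Proof.* Let $z=\lambda v_i+(1-\lambda)v_j$ be the contact point on a marked edge. From $A(z,v_i)=A(z,v_j)=0$ we obtain

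$$\lambda^2A(v_i,v_i)=(1-\lambda)^2A(v_j,v_j)>0.$$

Define an affine function $s$ by $s(v_i)=\pm\sqrt{A(v_i,v_i)}$ at the endpoints of the edges in $\mathcal E$, with the sign given by the bipartition, and by $s(v_i)=0$ at the other vertices. Then $\{s=0\}$ is the required hyperplane. □

**Observation 3.4** *A saddle quadric whose Hessian has exactly one positive eigenvalue has the vertex property over every simplex in $U$.*

*Proof.* The positive eigenvalue is simple and $U$ is convex, so we can choose a unit eigenvector $\xi(x)$ for it which is continuous over $U$. The set

$$C(x)=\{d:\ d^T\nabla^2f(x)d>0,\ \xi(x)^Td>0\}$$

is an open convex cone. Every direction with positive second derivative at $x$ lies in $C(x)$ or in $-C(x)$. If $d\in C(x)$, then by continuity $d\in C(x')$ for all $x'\in U$ on the line through $x$ with direction $d$.

By Observation 3.1, the extreme points of $\Gamma$ lie on faces of dimension at most one. Assume that one of them is not a vertex, so that there are marked edges. We orient each marked edge so that its direction belongs to $C(x)$ at its points.

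We claim that no vertex $v$ is both the head of a marked edge and the tail of another. Otherwise, the contact points $z,z'$ on these edges satisfy

$$v-z\in C(z),\qquad z'-v\in C(z').\tag{4}$$

Let $S_0$ be the linear plane spanned by these two vectors. As in [9, Corollary 3.2], $f$ cannot be strictly convex between the two contact points $z$ and $z'$. Thus, for each $x\in[z,z']$, the convex set $C(x)\cap S_0$ does not meet the line spanned by $z'-z$. This set is nonempty by Observation 2.1. Hence it lies on one side of that line, and by continuity the side does not depend on $x$. But the two vectors in (4) add up to $z'-z$, so they lie on opposite sides. This proves the claim.

The marked edges therefore form a bipartite graph. Their endpoints are not contact points, so Observation 3.3 gives a hyperplane containing all extreme points of $\Gamma$. Thus $\Gamma$ is not an affine piece. □

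For quadratic functions, the next result also follows from Diananda's theorem [2] that a copositive matrix of order four is the sum of a positive semidefinite and a nonnegative matrix.

**Observation 3.5** *For $n=3$, every saddle quadric has the vertex property over every tetrahedron in $U$.*

*Proof.* Otherwise, some affine piece has affinely independent extreme points $z_1,\dots,z_4$ which are not all vertices. Let $I_k\subseteq\{1,2,3,4\}$ be the support of the barycentric coordinates of $z_k$. By Observation 3.1, none of these sets contains another one. In particular, $|I_k|\le3$. There are three cases.

*Some $z_k$ is a vertex.* The other three points lie in the opposite facet. They are vertices by Observation 3.2, which is a contradiction.

*All supports have two elements.* Four edges of a tetrahedron either contain a triangle or form a cycle of length four. A triangle is excluded by Observation 3.2. For a cycle of length four, the points are coplanar by Observation 3.3.

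*No $z_k$ is a vertex and, say, $I_1=\{1,2,3\}$.* The other supports contain $4$. By Observation 3.2, the points $z_2,z_3,z_4$ are vertices of a plane section of $P$, so they lie on edges. Thus the three edges $[v_i,v_4]$, $i\le3$, are marked. The affine function $A(\cdot,v_4)$ is positive at $v_4$ and vanishes in the relative interior of each of these edges. It is therefore negative at $v_1,v_2,v_3$. Then $A(z_1,v_4)<0$, which contradicts Observation 3.1. □

## 4 The graph must lie on a quadric

We first show that an inflection along a single line destroys the property.

**Observation 4.1** *If $f\in\mathcal C^2(U)$ has the vertex property over all simplices in $U$, then $f$ is convex or concave along each line.*

*Proof.* Assume that the second derivative of $h(t)=f(x_0+td)$ takes both signs. After possibly reversing $d$, there is $t_0$ such that $h''(t_0)>0$ and $h''$ is negative somewhere to the right of $t_0$. Let $\bar t=\inf\{t>t_0:\ h''(t)<0\}$. Then

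$$h(\bar t)>h(t_0)+h'(t_0)(\bar t-t_0).$$

Choose $t_1<\dots<t_n$ close to $\bar t$, with $h''<0$ over $[t_1,t_n]$, and let $v_i=x_0+t_id$ for $i=0,\dots,n$. For some $c>0$ we have

$$f(v_1)>f(v_0)+\nabla f(v_0)^T(v_1-v_0),\tag{5}$$

$$(v_0-v_i)^T\nabla^2f(v_i)(v_0-v_i)<0,\qquad i=1,\dots,n,\tag{6}$$

$$f\Big(\sum_{i=1}^n\lambda_iv_i\Big)-\sum_{i=1}^n\lambda_if(v_i)\ge c\sum_{i<j}\lambda_i\lambda_j\qquad\forall\lambda\ge0:\ \sum_{i=1}^n\lambda_i=1.\tag{7}$$

Conditions (5) and (6) persist under small perturbations of the points $v_i$. So does (7), with a smaller constant. Indeed, the function $\lambda\mapsto f(\sum\lambda_iv_i)$ changes by a function $G$ whose Hessian has norm at most $\delta$, with $\delta$ as small as we wish. If $e_i$ are the unit vectors, Taylor's formula at $\lambda$ gives

$$\Big|G(\lambda)-\sum_i\lambda_iG(e_i)\Big|\le\frac\delta2\sum_i\lambda_i\|e_i-\lambda\|^2=\delta\sum_{i<j}\lambda_i\lambda_j.$$

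Thus we may assume that (5)–(7) hold and that $v_0,\dots,v_n$ are the vertices of a simplex $P\subset U$.

After subtracting an affine function, $f(v_1)=\dots=f(v_n)=0$. By (7), $f$ is positive at all other points of the facet $F=chull\{v_1,\dots,v_n\}$. Let $\mu(x)$ be the barycentric coordinate associated with $v_0$, and let

$$\theta=\inf_{x\in P\setminus F}\frac{f(x)}{\mu(x)},\qquad \theta_i=\nabla f(v_i)^T(v_0-v_i),\quad i=1,\dots,n.$$

By (6), $\theta<\theta_i$ for all $i$.

Consider points $x_k=(1-\mu_k)y_k+\mu_kv_0$ with $\mu_k\downarrow0$, $y_k\in F$ and $y_k\to y$. If $y$ is not a vertex, then $f(x_k)/\mu_k\to+\infty$. If $y=v_i$, then

$$\frac{f(x_k)}{\mu_k}\ge\frac{f(x_k)-f(y_k)}{\mu_k}\to\theta_i>\theta.$$

Hence a minimizing sequence stays away from $F$, and the infimum is attained at some $x^*\notin F$.

The underestimator $\ell=\theta\mu$ has the contact points $v_1,\dots,v_n,x^*$, so it defines an affine piece. The vertex $v_0$ is not a contact point, since otherwise (5) would give $\nabla g(v_0)^T(v_1-v_0)<0$. The piece is therefore not spanned by vertices. □

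The next step is classical in spirit, and we claim no novelty for it. It is close to Marchaud's work on surfaces of order two [13], and its core is the usual three-line argument for doubly ruled surfaces [4]. We give a proof of the version we need.

**Observation 4.2** *Let $f\in\mathcal C^2(U)$ be convex or concave along each line. Then $f$ is convex, concave, or a saddle quadric.*

*Proof.* Let $f$ be neither convex nor concave. We first show that the Hessian is indefinite somewhere. Otherwise, it is nonzero and positive semidefinite near some point $x$, and nonzero and negative semidefinite near some point $y$. Move $y$ slightly so that $y-x\notin\ker\nabla^2f(x)$. Then move $x$ slightly so that also $y-x\notin\ker\nabla^2f(y)$. The line through $x$ and $y$ violates the assumption.

Thus, after a translation and the subtraction of an affine function, we may assume that $f(0)=0$, $\nabla f(0)=0$, and $H(x)=\frac12x^T\nabla^2f(0)x$ is indefinite.

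Suppose that a nonzero polynomial of degree at most two vanishes on the graph near the origin. By Observation 2.1 and a second order expansion, it is a multiple of

$$H(x)-\zeta\,(1+L(x)+c\,\zeta),\tag{8}$$

with $L$ linear and $c$ constant. If $H(d)\ne0$, then

$$\frac{t^2H(d)}{f(td)}=1+tL(d)+cH(d)t^2+o(t^2).\tag{9}$$

So $L(d)$ and $c$ are determined by the restriction of $f$ to the line spanned by $d$. In particular, near any point with indefinite Hessian such a polynomial is unique up to a factor.

*The case $n=2$.* At a point with indefinite Hessian there are two directions with zero second derivative. Each of them is a limit of directions with positive second derivative, and also of directions with negative second derivative. Hence $f$ is both convex and concave, i.e., affine, along the two corresponding lines. We call these lines rulings. Near the origin they form two continuous, mutually transversal families.

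Take three points close to the origin on its ruling of the first family, and consider the rulings of the second family through them. The graph over these rulings lies on three straight lines of $\mathbb R^3$. Some nonzero polynomial $R$ of degree at most two vanishes on these lines, since this imposes nine linear conditions on ten coefficients. For $x$ close to the origin, the ruling of the first family through $x$ meets the three rulings at three distinct points. Thus $R$ vanishes on the graph over it, and $R(x,f(x))=0$.

Let $W$ be the connected component containing the origin of the interior of $\{x\in U: R(x,f(x))=0\}$. At any $y\in\overline W$ the Hessian is indefinite by Observation 2.1, so the same construction gives a polynomial near $y$. By uniqueness it is a multiple of $R$, and therefore $y\in W$. Hence $W=U$.

*The case $n>2$.* If $H(d)>0>H(d')$, the previous case applies to the plane spanned by $d$ and $d'$. So a polynomial of the form (8) vanishes on the graph over the whole intersection of this plane with $U$. By (9), the constant $c$ is the same for all such planes, and the value $L(d)$ does not depend on the plane containing $d$. The resulting function $L$ on $\{H\ne0\}$ is homogeneous of degree one, and

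$$L(d+td')=L(d)+tL(d')\qquad\text{whenever } H(d)>0>H(d'),\ H(d+td')\ne0.\tag{10}$$

Take a basis of $\mathbb R^n$ inside $\{H<0\}$, and let $\Lambda$ be the linear function which agrees with $L$ on this basis. If $H(d)>0$, then $n$ applications of (10) give $L(d+y)=L(d)+\Lambda(y)$ for small $y$. Taking $y$ parallel to $d$, we get $L(d)=\Lambda(d)$. By (10), $L=\Lambda$ on $\{H<0\}$ as well. Thus (8), with $L=\Lambda$, vanishes on the graph over a dense subset of $U$, and hence over $U$. □

**Corollary 4.1** *Let $f\in\mathcal C^2(\mathbb R^2)$ be neither convex nor concave. Then $f$ has the vertex property over all triangles if and only if it is $xy$, up to an affine change of variables and the addition of an affine function.*

*Proof.* In view of Observations 3.2, 4.1 and 4.2, it is enough to show that a saddle quadric defined over the whole plane is a quadratic polynomial. Write $R=a\zeta^2+b(x)\zeta+c(x)$. By Observation 2.1, $2af+b$ never vanishes.

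If $a\neq0$, then $D=b^2-4ac=(2af+b)^2$ is a positive polynomial of degree at most two. So $\sqrt D$ is convex, and $f=(-b\pm\sqrt D)/(2a)$ is convex or concave, which is excluded. If $a=0$, the affine function $b$ has no zeros and is constant. Then $f=-c/b$ is quadratic. □

We remark that the first requirement of [9, Assumption A.1] implies the hypothesis of Observation 4.2, since an inflection along a vertical line would persist along nearby lines. Thus, for $\mathcal C^2$ functions with indefinite Hessian, that assumption can only be satisfied by saddle quadrics, and its second requirement is not needed for the vertex property.

## 5 Counterexamples in higher dimension

We call $(q,P)$ a *finite counterexample* if $q$ is a quadratic function which is nonnegative over $P$, its zero set $Z$ in $P$ is finite, and $chull(Z)$ is full-dimensional with an extreme point outside $V(P)$. Its *type* is $(p,m)$ if the Hessian of $q$ has $p$ positive and $m$ negative eigenvalues. The following two observations reduce our task to two examples.

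**Observation 5.1** *Let $(q,P)$ be a finite counterexample of type $(p,m)$ in $\mathbb R^n$. Assume that at some point the Hessian of $f\in\mathcal C^2(U)$ has at least $p$ positive and at least $m$ negative eigenvalues. Then the vertex property fails for $f$ over some invertible affine image of $P$.*

*Proof.* We normalize $f$ at the given point, and define $H$, as in the proof of Observation 4.2. There is a linear map $T$, possibly singular, such that $H\circ T$ is the quadratic part of $q$. Take invertible maps $T_k\to T$ and numbers $\varepsilon_k\downarrow0$. The functions

$$f_k(x)=\varepsilon_k^{-2}f(\varepsilon_kT_kx)+q(x)-H(Tx)$$

converge to $q$ uniformly over $P$. Since $q-H\circ T$ is affine, it is enough to show that the property over $P$ fails for some $f_k$.

Let $z\notin V(P)$ be an extreme point of $chull(Z)$. Since $Z$ is finite, we can choose $x$ in the interior of $chull(Z)$, outside $chull(Z\setminus\{z\})$, and outside the convex hull of each subset of $Z$ lying in a hyperplane.

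Let $\ell_k$ be an affine function supporting $conv_{f_k,P}$ at $x$, and let $\Gamma_k$ be the convex hull of its contact points. Write $x=\sum_{i=0}^n\lambda_i^kx_i^k$ as a convex combination of extreme points of $\Gamma_k$. Then

$$\sum_i\lambda_i^kf_k(x_i^k)=conv_{f_k,P}(x)\to conv_{q,P}(x)=0.$$

Along a subsequence, $\lambda_i^k\to\lambda_i$ and $x_i^k\to x_i$, with $x_i\in Z$ whenever $\lambda_i>0$. By the choice of $x$, the points $x_0,\dots,x_n$ are affinely independent and one of them is $z$. Thus, for large $k$ in the subsequence, $\Gamma_k$ is an affine piece with an extreme point outside $V(P)$. □

**Observation 5.2** *If $(q,P)$ is a finite counterexample of type $(p,m)$ in $\mathbb R^n$ and $m\ge1$, then there is one of the same type in $\mathbb R^{n+1}$, over a pyramid with base $P$.*

*Proof.* Let $q_0$ be the quadratic part of $q$. Choose $w$ so far in a direction where $q_0$ is negative that $q_0(w-y)<0$ for all $y\in P$. Let

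$$\tilde q(x,\tau)=q(x+\tau w)-\tau q(w).$$

Its Hessian has $p$ positive and $m$ negative eigenvalues. At the points $((1-\tau)y,\tau)$, with $y\in P$ and $\tau\in[0,1]$, we have

$$\tilde q=(1-\tau)q(y)-\tau(1-\tau)q_0(w-y)\ge0.$$

The zeros over this pyramid are the apex and the points of $Z\times\{0\}$. □

### 5.1 A polytope in dimension three

Let $q=x_1x_2-x_3$, and let $P$ be the convex hull of

$$a_\pm=\pm(1,1,0),\qquad b_1=(1,-1,-1),\qquad b_2=(-1,1,-1),\qquad b_3=(2,-3,-6).$$

At the convex combination with weights $\alpha_+,\alpha_-,\lambda_1,\lambda_2,\lambda_3$, the value of $q$ is

$$(\alpha_+-\alpha_-)^2+(\alpha_++\alpha_-)(\lambda_1+\lambda_2)+(5\alpha_++7\alpha_-)\lambda_3+4\lambda_1\lambda_2+2\lambda_1\lambda_3+12\lambda_2\lambda_3.$$

Thus $q\ge0$ over $P$, and its zeros are $b_1,b_2,b_3$ and the origin. These points are affinely independent, and the origin is not a vertex. This is a finite counterexample of type $(1,1)$.

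### 5.2 A simplex in dimension four

Let $N$ be the circulant matrix with first row $(2,-\sqrt3,1,1,-\sqrt3)$. It is one of Hildebrand's extreme copositive matrices [5]. We verify the facts that we need, with indices $0,\dots,4$ taken modulo five.

The eigenvalues of $N$ are $2-2\sqrt3\cos(2\pi k/5)+2\cos(4\pi k/5)$. They are negative for $k=\pm1$ and positive otherwise. The vectors $u_i=e_{i-1}+\sqrt3e_i+e_{i+1}$ satisfy

$$Nu_i=e_{i+2}+e_{i+3},\tag{11}$$

so they are linearly independent.

If $x_0=0$ and $\omega$ is the complex number with modulus one and argument $5\pi/6$, then

$$x^TNx=2\Big|\sum_{j=1}^4x_j\omega^j\Big|^2+2x_1x_4.$$

By cyclic symmetry, the form is nonnegative on the boundary of the nonnegative orthant, where it vanishes exactly at the nonnegative multiples of the vectors $u_i$. Its minimum over the unit simplex cannot be attained in the relative interior, because a form with two negative eigenvalues is not positive semidefinite on any hyperplane. Hence the form is nonnegative over the orthant and has no further zeros there.

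By (11), $N(u_0-u_1+u_2+u_3-u_4)=2e_0$, so that

$$e_0^TN^{-1}e_0=\frac{\sqrt3-2}{2}<0.$$

On the other hand, the all-ones vector is an eigenvector of $N$ with a positive eigenvalue. Thus some vector $c>0$ on the segment between these two vectors satisfies $c^TN^{-1}c=0$.

The hyperplane $\{c^Tx=0\}$ is the $N$-orthogonal complement of the nonzero vector $N^{-1}c$, at which the form vanishes. So the restriction of the form to this hyperplane has two positive, one negative and one zero eigenvalue. In conclusion, $x^TNx$ over the four-dimensional simplex $\{x\ge0:\ c^Tx=1\}$ is a finite counterexample of type $(2,1)$.

### 5.3 Proof of Theorem 2.1

Sufficiency follows from Observations 3.2, 3.4 and 3.5.

If the property holds over all simplices, then $f$ is a saddle quadric by Observations 4.1 and 4.2. If $n\ge3$, the example of Section 5.1, together with Observations 5.2 and 5.1, gives a polytope over which the property fails. If $n\ge4$ and the Hessian has at least two positive eigenvalues, the example of Section 5.2 gives, in the same way, a simplex over which it fails. □

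## 6 Polytopes other than simplices

In this section we prove Theorem 2.2. We build a concave function over a hyperplane section of $P$, and then extend it so that a contact point appears outside the hyperplane. We use the fact that the envelope of a strictly concave function is polyhedral, with contact points only at vertices.

### 6.1 A concave function over a section

Since $P$ is not a simplex, some facet $F$ misses at least two vertices. Indeed, if each facet missed a single vertex, the affine functions defining the facets would be linearly independent, and there would be at most $n+1$ of them.

Let $t$ be the affine function which vanishes on $F$ and has maximum $1$ over $P$, and let $u$ be a vertex with $t(u)=1$. Since $P$ is not a pyramid over $F$, a second facet $F'$ misses $u$.

As $n\ge3$, some hyperplane $\Pi$ through $u$ crosses the relative interiors of both $F$ and $F'$. After a small rotation about $u$, it contains no other vertex of $P$. Let $Q=P\cap\Pi$ and $F_0=F\cap\Pi$. Each vertex of $Q$ other than $u$ lies in the relative interior of an edge of $P$ transversal to $\Pi$. Two facets of $Q$ miss $u$, so $Q$ has a vertex $w\notin F_0\cup\{u\}$.

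**Observation 6.1** *There is a strictly concave quadratic function $h$ on $\Pi$ which is nonnegative over $Q$, vanishes at $u$, and whose other zeros in $Q$ affinely span $\Pi$.*

*Proof.* The vertex $w$ lies outside the pyramid $chull(F_0\cup\{u\})$, and $t(w)>0$. So $w$ violates the inequality of a facet of this pyramid through $u$. That is, there is an affine function $s$ on $\Pi$ which vanishes at $u$ and on a facet of $F_0$, with

$$s\ge0\ \text{ over }F_0,\qquad \max_{F_0}s=1,\qquad s(w)<0.$$

The set $V_0$ of vertices of $F_0$ at which $s\in\{0,1\}$ spans the affine hull of $F_0$.

Take an affine piece of the envelope of $-\|x\|^2$ over $chull(V_0)$, and subtract the corresponding affine function, suitably extended to $u$. We obtain a strictly concave quadratic function $r$ on $\Pi$ with $r(u)=0$ and $r\ge0$ on $V_0$, whose zeros in $V_0$ span the affine hull of $F_0$. For small $\delta>0$, the function

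$$h_0=s(1-s)+\delta r$$

is strictly concave and nonnegative over $F_0$. It vanishes at these zeros and at $u$, while $h_0(w)<0$.

Let $b$ be an affine function which vanishes at $u$ and is positive at the other vertices of $Q$, and let

$$h_1=h_0+K_1\,t\,b+K_2\,t(1-t).$$

For large $K_1$ and any $K_2\ge0$, $h_1$ is positive at all vertices of $Q$ outside $F_0\cup\{u\}$. Its quadratic part is negative definite on the directions parallel to $F_0$. Hence $h_1$ is strictly concave once $K_2$ is large enough.

All convex combinations of $h_0$ and $h_1$ are strictly concave and agree with $h_0$ on $F_0\cup\{u\}$. For one of them, the minimum over the remaining vertices of $Q$ is zero. This is the required function. □

Let $Z_0\subseteq V(Q)$ be the zero set of $h$ in $Q$. We also need a strictly concave quadratic function $k$ on $\Pi$ which is nonnegative on $Z_0$, and whose zeros in $Z_0$ are exactly $n$ affinely independent points $u,z_1,\dots,z_{n-1}$.

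To obtain it, fix an affine basis of $\Pi$ in $Z_0$ and a further point $y\in Z_0$. The requirement that a quadratic form agree at $y$ with its affine interpolant at the basis is a nontrivial linear condition on the form. Otherwise, the barycentric coordinates of $y$ would satisfy $\lambda_i^2=\lambda_i$, and $y$ would belong to the basis. We take a negative definite form which violates all these finitely many conditions. Then we subtract the affine function of an affine piece, containing $u$, of its envelope over $chull(Z_0)$.

By Observation 6.1, we can fix $z^*\in Z_0\setminus\{u\}$ outside the affine hull of $z_1,\dots,z_{n-1}$.

### 6.2 Proof of Theorem 2.2

Write $\Pi=\{M=0\}$, with $M$ affine. Let $d_i$ be the direction of the edge of $P$ through $z_i$, scaled so that $\nabla M^Td_i=1$, and define $d^*$ at $z^*$ in the same way. We claim that $h$ and $k$ extend to quadratic functions on $\mathbb R^n$ such that

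$$\nabla h(z_i)^Td_i=\nabla k(z_i)^Td_i=0,\qquad i=1,\dots,n-1,\tag{12}$$

$$\nabla h(u)^T(x-u)>0\qquad\forall x\in P\setminus\{u\},\tag{13}$$

$$\nabla h(z^*)^Td^*\ne0.\tag{14}$$

Start from arbitrary quadratic extensions. Adding $aM$, with $a$ affine, changes the gradient at $z\in\Pi$ by $a(z)\nabla M$. The values of $a$ at $u,z_1,\dots,z_{n-1}$ can be chosen freely, and we use those at the points $z_i$ to obtain (12).

By strict concavity, the inequality in (13) holds over $Q\setminus\{u\}$. So the subspace $\{x\in\Pi:\ \nabla h(u)^T(x-u)=0\}$ meets $P$ only at $u$. The projection along this subspace maps the cone of $P$ at $u$ to a pointed cone. Hence the subspace lies in a hyperplane which meets $P$ only at $u$. This gives a value of $a(u)$ for which (13) holds, and (13) remains true for nearby values. Changing $a(u)$, with the values $a(z_i)$ fixed, changes $a(z^*)$. Thus we can also obtain (14).

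Now let

$$g_\varepsilon=h+\varepsilon k,\qquad \gamma_i(\varepsilon)=\tfrac12d_i^T\nabla^2g_\varepsilon\,d_i,\qquad K_0=1+\max_i|\gamma_i(0)|.$$

For small $\varepsilon>0$, the function $g_\varepsilon$ is strictly concave on $\Pi$ and nonnegative over $Q$, where it vanishes exactly at $u,z_1,\dots,z_{n-1}$. Moreover, $|\gamma_i(\varepsilon)|\le K_0$ for all $i$. We show that

$$g_\varepsilon\ge-K_0M^2\quad\text{in a neighborhood of $Q$ in $P$},\tag{15}$$

where the neighborhood may depend on $\varepsilon$.

Near $u$, inequality (15) follows from (13), which also holds for $g_\varepsilon$ when $\varepsilon$ is small. Near the points of $Q$ where $g_\varepsilon>0$, it follows by continuity. A point $x\in P$ close to $z_i$ can be written as $x=y+M(x)d_i$ with $y\in Q$, and

$$g_\varepsilon(x)=g_\varepsilon(y)+M(x)\nabla g_\varepsilon(y)^Td_i+\gamma_i(\varepsilon)M(x)^2.$$

By strict concavity, $\nabla g_\varepsilon(z_i)^T(y-z_i)>0$ over $Q\setminus\{z_i\}$, so $g_\varepsilon(y)\ge c\|y-z_i\|$ near $z_i$ for some $c>0$. By (12), $\nabla g_\varepsilon(y)^Td_i=O(\|y-z_i\|)$. Thus the sum of the first two terms is nonnegative near $z_i$, which proves (15).

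By (14), the ratio $-h/M^2$ is unbounded from above along the edge through $z^*$. Fix a point of this edge where the ratio exceeds $K_0$. For small $\varepsilon$, the ratio $-g_\varepsilon/M^2$ also exceeds $K_0$ there. In view of (15), the latter ratio attains its maximum $K>K_0$ over $P\setminus\Pi$ at some point $x^*$. Let

$$q=g_\varepsilon+KM^2.$$

Then $q\ge0$ over $P$, and $q$ vanishes at the affinely independent points $u,z_1,\dots,z_{n-1},x^*$. So $\ell=0$ defines an affine piece.

Along the edge through $z_1$ we have $q=(\gamma_1(\varepsilon)+K)M^2$, with a positive coefficient. Hence $z_1$ is the only contact point on this edge. It is therefore an extreme point of the piece, and it is not a vertex of $P$. Finally, the Hessian of $q$ is negative definite along $\Pi$ and positive along $d_1$, so it has the required inertia. □

### 6.3 An example and a consequence

Over the cube $[0,1]^3$, consider

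$$q=(4x_1+4x_2+6x_3-5)^2+16x_1(1-x_1)+16x_2(1-x_2)-9x_1x_2,$$

whose Hessian has exactly one positive eigenvalue. This function is affine in $x_1$ and in $x_2$ separately, so its minimum is attained on one of the four edges parallel to the $x_3$-axis. Inspecting these edges, we find that $q\ge0$, with the affinely independent zeros

$$(0,0,5/6),\qquad(1,0,1/6),\qquad(0,1,1/6),\qquad(1,1,0).$$

Each of the first three is the only zero on its edge. So they are extreme points of an affine piece, and they are not vertices.

Anstreicher and Burer [1] showed that semidefiniteness and the products of the facet inequalities yield all valid quadratic inequalities over a tetrahedron, but not over the three-dimensional cube. Our results show that the cube is typical in this respect.

**Corollary 6.1** *Let $P$ be a polytope of dimension at least three which is not a tetrahedron. Then some quadratic function which is nonnegative over $P$ is not a sum of squares of affine functions and of products of two affine functions nonnegative over $P$.*

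*Proof.* By Corollary 2.1, there is a quadratic function $q\ge0$ whose zeros in $P$ span an affine piece with an extreme point outside $V(P)$. In a representation as above, each square would vanish at all these zeros, and hence identically. The zero set of $q$ in $P$ would then be a union of faces, whose convex hull is spanned by vertices. This is a contradiction. □

## 7 Conclusions

In this paper we characterized the $\mathcal C^2$ functions which have the vertex property over all polytopes, and those which have it over all simplices. We also characterized the polytopes over which every quadratic function has it. In the plane, the simplification found in [9] for $xy$ and $y/x$ extends to all saddle quadrics. Every other $\mathcal C^2$ function which is neither convex nor concave already loses it over some triangle. In higher dimension, it survives over all simplices for the saddle quadrics with one positive eigenvalue, and over all tetrahedra for every saddle quadric of three variables.

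Theorem 2.2 uses $n-1$ negative eigenvalues. We have not determined the polytopes over which the property holds for narrower classes of functions, such as the products of two affine functions.
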